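\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\proj}{\mathrm{Proj}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Generative Adversarial Imitation Learning with Neural Networks:\\
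A Short Proof of Global Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Cai, Yang, and Wang showed that generative adversarial imitation learning (GAIL) with two-layer ReLU networks approaches a globally optimal policy at a $1/\sqrt{T}$ rate. We give a short proof of this theorem that includes the analysis of the critic. The neural policy is treated as an exact instance of exponential weights, and one inequality for projected ascent handles both the reward and the critic. The linearization error then does not grow with the number of iterations. Our bound is at least as strong as the original in every term except the batch size term. That term is printed as $N^{-1/2}$ in the original theorem, but the original argument yields $N^{-1/4}$, and we prove the latter. We also recover $N^{-1/2}$ for independent samples when a baseline is subtracted from the critic.
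\end{abstract}

\section{Introduction}
In imitation learning, an agent observes an expert and tries to match its performance without knowing the reward. Generative adversarial imitation learning (GAIL) \citep{ho2016} turns this task into a game. One player adjusts a reward function to separate the expert from the learner, and the other improves the learner's policy under that reward. When both players use neural networks, the game is neither convex nor concave. Nevertheless, \citet[Theorem 4.5]{zhang2020} show that alternating natural policy gradient with gradient ascent yields a policy that is nearly as good as the expert for every reward in the class.

Their proof has three demanding parts. (i) The policy step is compared with an ideal mirror descent step through a three-point identity and Pinsker's inequality, and the discrepancies need three further lemmas. (ii) The critic is handled by importing the convergence theorem for neural temporal difference (TD) learning of \citet{cai2019}, which passes through a projected Bellman fixed point in a linearized class. (iii) The bias of that fixed point is bounded by a truncation argument and a random feature theorem of \citet{rahimi2008}.

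In this paper, we give a proof that needs none of these parts. Its main observation is that the error of linearizing the network between two parameters is proportional to their distance. The $k$-th policy parameter is a running average, so it moves by $\cO(1/k)$. This cancels the inverse temperature, which is proportional to $k$. Consequently, the actual policies follow exponential weights with bounded gains, and $e^y\le 1+y+y^2$ replaces (i). For (ii), we apply to the critic the same regret inequality as to the reward. For (iii), a first-order optimality condition approximates all value functions at once. The only result that we quote is the textbook uniform law of large numbers for Vapnik--Chervonenkis (VC) classes. As a by-product, the sufficient width drops from order $T^6$ to order $T^4$. The original statement needs three corrections, which we list in \S\ref{sec:conv}.

\vskip4pt
\noindent{\bf Related works.}
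The closest work is \citet{zhang2020}, whose policy analysis follows \citet{wang2020}. We keep their division of the gap into a policy regret and a reward regret. This game-theoretic view goes back to \citet{syed2007}, and \citet{shani2022} develop it for tabular problems. \citet{guan2021} obtain global convergence for nested-loop algorithms with a strongly concave reward objective. These results concern other settings, and we know of no later proof of the theorem considered here.

Several of our tools are standard. Statewise exponential weights is used by \citet{evendar2009} and, for natural policy gradient, by \citet{agarwal2021}. \citet{cayci2022} analyze neural policies through a log-linear approximation. The regret inequality for projected ascent is due to \citet{zinkevich2003}, and the drift inequality for TD comes from \citet{tsitsiklis1997} and \citet{bhandari2018}. \citet{cayci2021} and \citet{tian2023} already compare neural TD with an approximation of the true value function instead of a fixed point, for other projections and activations, respectively. We count activation changes as in \citet{cai2019}, and we compare balls of functions through their kernels in the spirit of \citet{bach2017}. We have not seen the cancellation of the temperature elsewhere.

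\vskip4pt
\noindent{\bf Notations.}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{p,\mu}$ for the norm of $L_p(\mu)$, and $\langle\cdot,\cdot\rangle_\mu$ for the inner product of $L_2(\mu)$. A state-action pair is written as $x=(s,a)$. The constants in $\cO(\cdot)$ depend only on the discount factor, on $c_0$ and $C_h$ in Assumption \ref{asp:measures}, and on the constant in $T_\TD=\Omega(m)$ below.

\section{Background}
This section and the next recall the setting of \citet{zhang2020}.

\subsection{Reinforcement Learning}
A Markov decision process has states $\cS\subseteq\RR^{d_1}$, finitely many actions $\cA\subseteq\RR^{d_2}$, a transition kernel $P$, an initial distribution $\rho$, and a discount factor $\gamma\in(0,1)$. The set $\cS\times\cA$ is a compact subset of the unit ball of $\RR^d$, where $d=d_1+d_2\ge2$. We put $H=(1-\gamma)^{-1}$. For a policy $\pi$ and a reward $r$, let
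\[
Q^\pi_r(x)=(1-\gamma)\,\EE_\pi\Bigl[\sum_{t\ge0}\gamma^t r(x_t)\Bigm|x_0=x\Bigr],\qquad
V^\pi_r(s)=\EE_{a\sim\pi(\cdot\mid s)}[Q^\pi_r(s,a)],\qquad A^\pi_r=Q^\pi_r-V^\pi_r .
\]
The visitation measures are $d_\pi=(1-\gamma)\sum_{t\ge 0}\gamma^t\,\PP_\pi(s_t\in\cdot\,)$, where $s_0\sim\rho$, and $\nu_\pi=d_\pi\otimes\pi$. The value of $\pi$ is $J(\pi;r)=\EE_\rho[V^\pi_r]=\EE_{\nu_\pi}[r]$. Each policy is assumed to have a stationary state distribution $\varrho_\pi$, and we write $\rho_\pi=\varrho_\pi\otimes\pi$.

\subsection{Generative Adversarial Imitation Learning}
Let $\pi_\rE$ be the expert policy, with visitation measures $d_\rE$ and $\nu_\rE$. Given a reward class $\cR_\beta=\{r_\beta\}$, a regularizer $\psi$, and $\lambda\ge0$, GAIL is the game
\[
\min_\pi\max_\beta\; J(\pi_\rE;r_\beta)-J(\pi;r_\beta)-\lambda\psi(\beta).
\]
Following \citet{chen2020}, the quality of a policy is measured by
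\[
\DD_{\cR_\beta}(\pi_\rE,\pi)=\max_\beta\,\bigl\{J(\pi_\rE;r_\beta)-J(\pi;r_\beta)\bigr\}.
\]

\section{Algorithm}\label{sec:alg}

\subsection{Parameterization with Neural Networks}
Let $q=N(0,I_d/d)$. Draw $w_1,\dots,w_m\sim q$ and uniform signs $b_1,\dots,b_m$, all independently, and put $W_0=(w_1,\dots,w_m)$. For $W=([W]_1,\dots,[W]_m)\in\RR^{md}$, define the features and the network by
\[
\vartheta(x;w)=\ind\{w^\top x>0\}\,x,\qquad
[\phi_W(x)]_l=m^{-1/2}\,b_l\,\vartheta(x;[W]_l),\qquad
u_W(x)=W^\top\phi_W(x).
\]
We write $\phi_0=\phi_{W_0}$ and $S_R=\{W:\|W-W_0\|\le R\}$. Since the ReLU is $1$-Lipschitz,
\begin{equation}\label{eq:lip}
\|\phi_W(x)\|\le1,\qquad |u_W(x)-u_{W'}(x)|\le\|W-W'\|.
\end{equation}
The rewards are $r_\beta=Hu_\beta$ for $\beta\in S_{B_\beta}$. The policy parameter $\theta$ and the critic parameter $\omega$ both range over $S_B$. In the notation of \citet{zhang2020}, $B=B_\theta=B_\omega=\bar B$.

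\subsection{GAIL with Alternating Updates}
Start from $\theta_0=\beta_0=W_0$. At iteration $k=0,\dots,T-1$, the inverse temperature is $\tau_k=k\eta$ and the policy is
\[
\pi_k(a\mid s)\propto\exp\bigl(k\eta\,u_{\theta_k}(s,a)\bigr).
\]
The symbols $d_k,\nu_k,\varrho_k,\rho_k,Q_k,V_k,A_k$ refer to $\pi_k$ and $r_{\beta_k}$. Within iteration $k$, we center functions by
\[
f^\circ(s,a)=f(s,a)-\EE_{a'\sim\pi_k(\cdot\mid s)}[f(s,a')].
\]
The score is $\iota_k=\phi_{\theta_k}^\circ$, and it satisfies $\|\iota_k(x)\|\le2$.

\vskip4pt
\noindent{\bf Critic Step.}
Set $\omega(0)=W_0$. For $0\le j<T_\TD$, draw fresh samples $x\sim\rho_k$, $s'\sim P(\cdot\mid x)$, and $a'\sim\pi_k(\cdot\mid s')$, and set
\begin{equation}\label{eq:td}
\omega(j+1)=\proj_{S_B}\bigl(\omega(j)+\alpha g_j\bigr),\qquad
g_j=\bigl(u_{\beta_k}(x)+\gamma u_{\omega(j)}(s',a')-u_{\omega(j)}(x)\bigr)\phi_{\omega(j)}(x).
\end{equation}
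The estimate of $Q_k$ is $u_{\omega_k}$, where $\omega_k$ is the average of $\omega(0),\dots,\omega(T_\TD-1)$.

\vskip4pt
\noindent{\bf Actor Step.}
Take a batch $x_1,\dots,x_N,x_1^\rE,\dots,x_N^\rE$, and let $\EE_k$ denote expectation given everything that precedes it. Under this conditioning, each $x_i$ has law $\nu_k$ and each $x_i^\rE$ has law $\nu_\rE$. The samples within a batch may be dependent. Form
\[
\hat\Sigma_k=\frac1N\sum_{i=1}^N\iota_k(x_i)\iota_k(x_i)^\top,\quad
\hat g_k=\frac1N\sum_{i=1}^N u_{\omega_k}(x_i)\iota_k(x_i),\quad
\hat h_k=\frac HN\sum_{i=1}^N\bigl(\phi_{\beta_k}(x_i^\rE)-\phi_{\beta_k}(x_i)\bigr).
\]
Thus $\tau_k^2\hat\Sigma_k$ estimates the Fisher information and $\tau_k\hat g_k$ estimates the policy gradient. The updates are
\begin{align}
\theta_{k+1}&=\frac{k\theta_k+\delta_k}{k+1},\qquad
\delta_k\in\argmin_{\delta\in S_B}\;\tau_k^2\,\|\hat\Sigma_k\delta-\hat g_k\|,\label{eq:theta}\\
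\beta_{k+1}&=\proj_{S_{B_\beta}}\bigl(\beta_k+\eta\,\hat h_k-\eta\lambda\nabla\psi(\beta_k)\bigr).\label{eq:beta}
\end{align}
Since $\tau_0=0$, the point $\delta_0\in S_B$ is arbitrary. By convexity, $\theta_k,\omega_k\in S_B$. The output $\bar\pi$ is the uniform mixture of $\pi_0,\dots,\pi_{T-1}$, so that $J(\bar\pi;r)=T^{-1}\sum_{k<T}J(\pi_k;r)$.

\section{Main Results}
We state the assumptions and the theorem, and then compare them with the original.

\subsection{Assumptions}
The following are Assumptions 4.1--4.3 of \citet{zhang2020}. Conditions on the iterates hold for every $k$, almost surely.

\begin{assumption}\label{asp:measures}
There are constants $c_0,C_h>0$ with the following properties.
\begin{itemize}
\item[(a)] For $\mu\in\{\nu_k,\rho_k\}$, $w\ne0$, and $y>0$, we have $\mu(\{x:|w^\top x|\le y\})\le c_0\,y/\|w\|$.
\item[(b)] The densities of the expert measures satisfy
\[
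\Bigl\|\frac{\rd d_\rE}{\rd d_k}\Bigr\|_{2,d_k}+\Bigl\|\frac{\rd\nu_\rE}{\rd\nu_k}\Bigr\|_{2,\nu_k}\le C_h,\qquad
\Bigl\|\frac{\rd d_\rE}{\rd\varrho_k}\Bigr\|_{2,\varrho_k}+\Bigl\|\frac{\rd\nu_\rE}{\rd\rho_k}\Bigr\|_{2,\rho_k}\le C_h .
\]
\end{itemize}
\end{assumption}

\begin{assumption}\label{asp:nn}
There are constants $M_0,v,B_P>0$ with the following properties.
\begin{itemize}
\item[(a)] The variable $U=\sup_x|u_{W_0}(x)|$ satisfies $\EE[U^2]\le M_0^2$ and $\PP(U>t)\le e^{-vt^2}$ for $t>2M_0$.
\item[(b)] The kernel has the form $P(s'\mid x)=\int\vartheta(x;w)^\top\varphi(s';w)\,\rd q(w)$, where
\[
\sup_w\Bigl\|\int\varphi(s;w)V(s)\,\rd s\Bigr\|\le B_P\qquad\text{for all measurable }V:\cS\to[-1,1].
\]
\end{itemize}
\end{assumption}
Taking $V\equiv1$ and integrating $P(\cdot\mid x)$ shows that $B_P\ge1$.

\begin{assumption}\label{asp:more}
There are constants $\sigma,L_\psi>0$ with the following properties.
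\begin{itemize}
\item[(a)] If $Z$ is $\hat g_k$, $\hat h_k$, or $\hat\Sigma_kW$ for a fixed $W\in S_B$, then $\EE_k\|Z-\EE_kZ\|^2\le\sigma^2/N$. For $\hat g_k$ and $\hat\Sigma_kW$, this is required only when $k\ge1$.
\item[(b)] The regularizer $\psi$ is convex and $L_\psi$-Lipschitz on $S_{B_\beta}$.
\end{itemize}
\end{assumption}

\subsection{Global Optimality and Convergence}\label{sec:conv}
We choose
\begin{equation}\label{eq:param}
\eta=T^{-1/2},\quad \alpha=\min\{(1-\gamma)/8,\,m^{-1/2}\},\quad T_\TD=\Omega(m),\quad
B\ge 8H^2B_P(1+2M_0+B_\beta).
\end{equation}
This covers the original choice $B=c\,(B_\beta+B_P(M_0+B_\beta))$ for every constant $c\ge8H^2(2+1/M_0)$. The original $c$ also depends on $\gamma$; see Lemma B.2 of \citet{zhang2020}. We further define
\[
U_0=\frac{B}{8H^2B_P},\qquad \cE=\{U\le U_0\},\qquad \EE_*[Z]=\EE[Z\,\ind_\cE],\qquad \varepsilon_m=B^{5/4}m^{-1/8}.
\]
Assumptions \ref{asp:measures} and \ref{asp:more} are needed only on the event $\cE$, which depends on the initialization alone.

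\begin{proposition}[Convergence of Neural TD]\label{prop:td}
Under Assumptions \ref{asp:measures} and \ref{asp:nn} and the choices \eqref{eq:param}, we have $\EE_*\|u_{\omega_k}-Q_k\|_{2,\rho_k}=\cO(\varepsilon_m)$ for every $k$.
\end{proposition}
The proof is given in \S\ref{sec:td}.

\begin{theorem}[Global Optimality and Convergence of GAIL]\label{th:main}
Let $C_v=v/(128H^4B_P^2)$. Under Assumptions \ref{asp:measures}--\ref{asp:more} and the choices \eqref{eq:param},
\begin{align*}
\EE\bigl[\DD_{\cR_\beta}(\pi_\rE,\bar\pi)\bigr]
&\le\underbrace{\frac{(1-\gamma)^{-1}\log|\cA|+10B^2}{\sqrt T}}_{\text{(i)}}
+\underbrace{2\lambda L_\psi B_\beta}_{\text{(ii)}}\\
&\quad+\underbrace{2B_\beta\sigma N^{-1/2}+24\,C_hH^{3/2}(B\sigma)^{1/2}N^{-1/4}}_{\text{(iii.a)}}
+\underbrace{4HM_0\,e^{-C_vB^2}}_{\text{(iii.b)}}
+\underbrace{\cO(B^{5/4}m^{-1/8})}_{\text{(iii.c)}} .
\end{align*}
\end{theorem}

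The proof is given in \S\ref{sec:proof}. The labels follow Theorem 4.5 of \citet{zhang2020}. Terms (i) and (ii) are no larger than their counterparts, which have $13B^2+M_0^2+8$ in place of $10B^2$ and $B$ in place of $B_\beta$. Term (iii.b) is within the original $\cO(B^2e^{-C_vB^2})$. Term (iii.c) omits the original contribution $\cO(kB^{3/2}m^{-1/4})$ of iteration $k$. In particular, term (iii) is of order $T^{-1/2}$ once $B^2\ge C_v^{-1}\log T$, $m\ge B^{10}T^4$, and $N\ge B^2\sigma^2T^2$.

\vskip4pt
\noindent{\bf Corrections to the original statement.}
In three places the printed statement of \citet{zhang2020} disagrees with its proof. In each we follow the proof.
\begin{enumerate}
\item The printed policy update subtracts a vector $\delta_k\in S_B$. This gives $\theta_1\in-S_B$, whereas the text asserts and uses $\theta_k\in S_B$. The constraint belongs on the vector that is added, as in \eqref{eq:theta}.
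\item Assumption \ref{asp:nn}(b) is printed only for $V\equiv1$. The proof of their Lemma B.2 applies it to general bounded $V$, and we state it in that form.
\item Their term (iii.a) is printed as $2\sqrt2\,C_hB\sigma N^{-1/2}$. It is taken from their Lemma 5.2, which gives $2\sqrt2\,C_h(B\sigma)^{1/2}N^{-1/4}$, and no later step improves the exponent. We obtain the order in that lemma and \emph{do not} prove the printed exponent for the unmodified algorithm. In \S\ref{sec:batch}, we show that the least squares step in \eqref{eq:theta} can lose a square root, and we prove the printed exponent for independent samples with a baseline.
\end{enumerate}

\section{Proof of Main Results}\label{sec:proof}
We first reduce to bounded functions. Outside $\cE$, \eqref{eq:lip} and $B_\beta\le U_0$ give $\DD_{\cR_\beta}(\pi_\rE,\bar\pi)\le2H(U+B_\beta)\le4HU$. Since $U_0>2M_0$, the Cauchy--Schwarz inequality and Assumption \ref{asp:nn}(a) bound the contribution of this event by $4HM_0e^{-vU_0^2/2}$, which is term (iii.b).

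From now on we work on $\cE$. By \eqref{eq:param}, each of $H$, $U_0$, and $B_\beta$ is at most $B/8$. For $W\in S_B$ and $\beta\in S_{B_\beta}$, \eqref{eq:lip} gives
\begin{equation}\label{eq:bounded}
|u_W|\le2B,\qquad |r_\beta|,\ |Q_k|,\ |V_k|\le2HU_0=\frac{B}{4HB_P},\qquad |A_k|\le\frac{B}{2H}.
\end{equation}
Put $G_k(\beta)=J(\pi_\rE;r_\beta)-J(\pi_k;r_\beta)$, so that $G_k(\beta)\le B/2$. If $8\eta B>1$, then $B/2\le4\eta B^2$ and the theorem holds. Hence we assume $8\eta B\le1$ and write
\begin{equation}\label{eq:split}
\DD_{\cR_\beta}(\pi_\rE,\bar\pi)=\underbrace{\frac1T\sum_{k<T}G_k(\beta_k)}_{\text{(I)}}
+\underbrace{\max_{\beta\in S_{B_\beta}}\frac1T\sum_{k<T}\bigl(G_k(\beta)-G_k(\beta_k)\bigr)}_{\text{(II)}} .
\end{equation}

The next lemma, proved in \S\ref{sec:nn}, contains everything else that we need about the network. Its bounds hold simultaneously for all the objects named, which may therefore depend on the initialization and on the samples.

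\begin{lemma}[Linearization and Approximation]\label{lem:nn}
There is a function $\epsilon\ge0$ of $W_0$ with $\EE[\epsilon^4]=\cO(Bm^{-1/2})$ such that the following hold for every $\mu$ as in Assumption \ref{asp:measures}(a).
\begin{itemize}
\item[(a)] For $W,W'\in S_B$, the function $z=u_W-W^\top\phi_{W'}$ satisfies
\[
\|z\|_{1,\mu}\le\epsilon^2\|W-W'\|,\qquad \|z\|_{2,\mu}\le\epsilon\|W-W'\|.
\]
\item[(b)] If $f=\int\vartheta(\cdot\,;w)^\top\zeta(w)\,\rd q(w)$ and $\sup_w\|\zeta(w)\|\le R$, then $\|f-W^\top\phi_0\|_{2,\mu}\le R\epsilon$ for some $W$ with $\|W\|\le R$.
\end{itemize}
\end{lemma}
By Jensen's inequality, $B\,\EE[\epsilon]\le B\,(\EE[\epsilon^2])^{1/2}=\cO(\varepsilon_m)$.

We also record a change of measure. Let $\tilde\nu_k=d_\rE\otimes\pi_k$. For $\mu\in\{\nu_k,\rho_k\}$ and any $f$,
\begin{equation}\label{eq:change}
\|f\|_{1,\nu_\rE}+\|f\|_{1,\tilde\nu_k}\le C_h\|f\|_{2,\mu},\qquad \|f^\circ\|_{2,\mu}\le\|f\|_{2,\mu}.
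\end{equation}
The first bound is the Cauchy--Schwarz inequality with Assumption \ref{asp:measures}(b). The second holds because centering is an orthogonal projection in $L_2(\mu)$.

\vskip4pt
\noindent{\bf Upper bound of term (I).}
Integrate $A_k=(1-\gamma)r_{\beta_k}+\gamma PV_k-V_k$ against $\nu_\rE$ and use $d_\rE=(1-\gamma)\rho+\gamma\,\nu_\rE P$. This gives the identity of \citet{kakade2002},
\begin{equation}\label{eq:pdl}
G_k(\beta_k)=H\,\EE_{\nu_\rE}[A_k].
\end{equation}

Define the gain $f_k=(k+1)u_{\theta_{k+1}}-k\,u_{\theta_k}$. Then $\pi_{k+1}\propto\pi_k\,e^{\eta f_k^\circ}$ holds exactly. By \eqref{eq:theta}, we have $(k+1)\|\theta_{k+1}-\theta_k\|=\|\delta_k-\theta_k\|\le2B$ and
\[
f_k=u_{\theta_k}+(k+1)\bigl(u_{\theta_{k+1}}-u_{\theta_k}\bigr)
=\delta_k^\top\phi_{\theta_k}+(k+1)\bigl(u_{\theta_{k+1}}-\theta_{k+1}^\top\phi_{\theta_k}\bigr).
\]
Apply \eqref{eq:lip} to the first expression and Lemma \ref{lem:nn}(a) to the second. The factor $k+1$ cancels in both, and we get
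\begin{equation}\label{eq:gain}
|f_k|\le4B,\qquad \|f_k-\delta_k^\top\phi_{\theta_k}\|_{2,\nu_k}\le2B\epsilon .
\end{equation}
Thus $|\eta f_k^\circ|\le8\eta B\le1$. Since $e^y\le1+y+y^2$ for $|y|\le 1$, the logarithm of the normalizer $\EE_{\pi_k(\cdot\mid s)}[e^{\eta f_k^\circ}]$ is at most $8\eta^2B\,\EE_{\pi_k(\cdot\mid s)}|f_k^\circ|$. Therefore
\begin{equation}\label{eq:hedge}
\EE_{\nu_\rE}[f_k^\circ]\le\eta^{-1}\,\EE_{\nu_\rE}\bigl[\log(\pi_{k+1}/\pi_k)\bigr]+8\eta B\,\|f_k^\circ\|_{1,\tilde\nu_k}.
\end{equation}

To compare the gain with the advantage, let $\Delta_k=\delta_k-\omega_k$ and write
\begin{equation}\label{eq:decomp}
f_k^\circ=A_k+\Delta_k^\top\iota_k+e_k,\qquad
e_k=(f_k-\delta_k^\top\phi_{\theta_k})^\circ+(\omega_k^\top\phi_{\theta_k}-u_{\omega_k})^\circ+(u_{\omega_k}-Q_k)^\circ .
\end{equation}
The three parts of $e_k$ are bounded by \eqref{eq:gain}, Lemma \ref{lem:nn}(a), and Proposition \ref{prop:td}, respectively. Hence \eqref{eq:change} gives $\EE_*[\|e_k\|_{1,\nu_\rE}+\|e_k\|_{1,\tilde\nu_k}]=\cO(\varepsilon_m)$. The middle term of \eqref{eq:decomp} is controlled by the following lemma, proved in \S\ref{sec:pf_ls}.

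\begin{lemma}[Least Squares Step]\label{lem:ls}
For $k\ge1$ and $\varepsilon=12\,C_h(HB\sigma)^{1/2}N^{-1/4}+\cO(\varepsilon_m)$,
\[
\EE_*\bigl|\EE_{\nu_\rE}[\Delta_k^\top\iota_k]\bigr|\le\varepsilon,\qquad
\EE_*\|\Delta_k^\top\iota_k\|_{1,\tilde\nu_k}\le\frac{B}{2H}+\varepsilon .
\]
\end{lemma}

Insert \eqref{eq:decomp} into both sides of \eqref{eq:hedge}. Using \eqref{eq:pdl}, $|A_k|\le B/(2H)$, and $8\eta B\le1$, we obtain for $k\ge1$ that
\[
\EE_*[G_k(\beta_k)]\le H\eta^{-1}\,\EE_*\EE_{\nu_\rE}\bigl[\log(\pi_{k+1}/\pi_k)\bigr]+8\eta B^2+2H\varepsilon+\cO(\varepsilon_m).
\]
Over $1\le k<T$, the logarithms sum to $\log(\pi_T/\pi_1)\le\log|\cA|+4\eta B$, because $|u_{\theta_1}|\le2B$. Moreover, $G_0(\beta_0)\le B/2$ and $(4HB+B/2)/T\le\eta B^2$. It follows that
\begin{equation}\label{eq:I}
\EE_*[\text{(I)}]\le\eta\,(H\log|\cA|+9B^2)+2H\varepsilon+\cO(\varepsilon_m).
\end{equation}

\vskip4pt
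\noindent{\bf Upper bound of term (II).}
We use the regret inequality of \citet{zinkevich2003} with a perturbation added. It is proved in \S\ref{sec:pf_ogd}.

\begin{lemma}[Projected Ascent]\label{lem:ogd}
Let $W^0=W_0$ and $W^{j+1}=\proj_{S_R}(W^j+\alpha g_j+\alpha p_j)$, where $\alpha>0$, $\|g_j\|\le G$, and $\|p_j\|\le L$. Then for all $W\in S_R$ and $n\ge 1$,
\[
\frac1n\sum_{j<n}g_j^\top(W-W^j)\le\frac{R^2}{2\alpha n}+\frac{\alpha G^2}{2}+2RL .
\]
\end{lemma}

Let $h_k=\EE_k[\hat h_k]=H(\EE_{\nu_\rE}[\phi_{\beta_k}]-\EE_{\nu_k}[\phi_{\beta_k}])$, so that $G_k(\beta_k)=h_k^\top\beta_k$. By Lemma \ref{lem:nn}(a) and \eqref{eq:change}, we have $G_k(\beta)\le h_k^\top\beta+\cO(B\epsilon)$ for all $\beta\in S_{B_\beta}$ at once. Hence
\[
G_k(\beta)-G_k(\beta_k)\le\hat h_k^\top(\beta-\beta_k)+2B_\beta\|\hat h_k-h_k\|+\cO(B\epsilon).
\]
Average over $k$ and apply Lemma \ref{lem:ogd} to \eqref{eq:beta}, with stepsize $\eta$, $R=B_\beta$, $G=2H$, and $L=\lambda L_\psi$. The resulting bound does not involve $\beta$. Since $B_\beta^2/2+2H^2\le B^2$, Assumption \ref{asp:more}(a) yields
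\begin{equation}\label{eq:II}
\EE_*[\text{(II)}]\le\eta B^2+2\lambda L_\psi B_\beta+2B_\beta\sigma N^{-1/2}+\cO(\varepsilon_m).
\end{equation}
Adding \eqref{eq:I}, \eqref{eq:II}, and the contribution from outside $\cE$ proves Theorem \ref{th:main}. \qed

\appendix

\section{Neural Networks}\label{sec:nn}
\begin{proof}[Proof of Lemma \ref{lem:nn}]
Let $q_m$ be the empirical distribution of $w_1,\dots,w_m$. Let $\chi\le1$ be the supremum of $|q_m(C)-q(C)|$ over the sets $C=\{w:w^\top x>0,\ w^\top x'>0\}$. For any class of VC dimension $D$, the expectation of such a supremum is at most a universal constant times $\sqrt{D/m}$ \citep[Theorem 8.3.23]{vershynin2018}. Intersections of two halfspaces have $D=\cO(d)$ \citep{blumer1989}. With $t=Bm^{-1/2}$, define
\[
\epsilon^4=q_m\bigl(\|w\|^2\le t\bigr)+2c_0^2\,t+\chi .
\]
Under $q$, the sum of the squares of two coordinates is exponential with mean $2/d$, so $q(\|w\|^2\le t)\le dt/2$. Also $d\le8c_0^2$. Indeed, some coordinate of $x\sim\nu_0$ has second moment at most $1/d$, so Markov's inequality and Assumption \ref{asp:measures}(a) give $1/2\le c_0\sqrt{2/d}$. Since $B\ge 1$, we conclude that $\EE[\epsilon^4]=\cO(Bm^{-1/2})$.

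\vskip4pt
\noindent(a) Let $F_l$ be the set of $x$ at which $\ind\{[W]_l^\top x>0\}\ne\ind\{[W']_l^\top x>0\}$. On $F_l$ we have $|[W]_l^\top x|\le\|[W-W']_l\|$. Therefore
\begin{equation}\label{eq:flip}
|z|\le m^{-1/2}\sum_{l=1}^m\|[W-W']_l\|\,\ind_{F_l}\le\|W-W'\|.
\end{equation}
On $F_l$, one of the two indicators also differs from $\ind\{w_l^\top x>0\}$. This forces $|w_l^\top x|\le y_l$, where $y_l=\max\{\|[W]_l-w_l\|,\|[W']_l-w_l\|\}$ and $\sum_ly_l^2\le2B^2$. Thus $\mu(F_l)\le\min\{1,c_0y_l/\|w_l\|\}$, and
\[
\frac1m\sum_{l=1}^m\mu(F_l)^2\le q_m\bigl(\|w\|^2\le t\bigr)+\frac{2c_0^2B^2}{mt}\le\epsilon^4 .
\]
Integrating \eqref{eq:flip} and applying the Cauchy--Schwarz inequality gives the $L_1$ bound. The $L_2$ bound follows from $\|z\|_{2,\mu}^2\le\|W-W'\|\,\|z\|_{1,\mu}$.

\vskip4pt
\noindent(b) Let $W$ minimize $\|f-W^\top\phi_0\|_{2,\mu}$ over $\|W\|\le R$, and let $h=f-W^\top\phi_0$. Put $K(w)=\|\EE_\mu[h\,\vartheta(\cdot\,;w)]\|^2$. By first-order optimality, $W$ maximizes $W'\mapsto\langle h,W'^\top\phi_0\rangle_\mu$ over the same ball. This fact and the Cauchy--Schwarz inequality give, respectively,
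\[
\langle h,W^\top\phi_0\rangle_\mu=R\,\|\EE_\mu[h\phi_0]\|=R\,(\EE_{q_m}K)^{1/2},\qquad
\langle h,f\rangle_\mu\le R\,(\EE_qK)^{1/2}.
\]
Since $K(w)=\iint h(x)h(x')\,x^\top x'\,\ind\{w^\top x>0,\,w^\top x'>0\}\,\rd\mu(x)\rd\mu(x')$, we have $|\EE_qK-\EE_{q_m}K|\le\chi\|h\|_{2,\mu}^2$. Subtracting the two displayed relations yields $\|h\|_{2,\mu}^2\le R\chi^{1/2}\|h\|_{2,\mu}$. Finally, $\chi^{1/2}\le\chi^{1/4}\le\epsilon$.
\end{proof}

\section{Neural Temporal Difference}\label{sec:td}
\begin{proof}[Proof of Proposition \ref{prop:td}]
We work on $\cE$. By the Bellman equation and Assumption \ref{asp:nn}(b), $Q_k=u_{\beta_k}+f$, where $f$ has the form in Lemma \ref{lem:nn}(b) with $\zeta(w)=\gamma\int\varphi(s;w)V_k(s)\,\rd s$. By \eqref{eq:bounded}, we may take $R=B/2$. Let $W$ be given by that lemma, and put $W^*=\beta_k+W\in S_B$. For every $\omega\in S_B$,
\[
W^{*\top}\phi_\omega-Q_k=(W^{*\top}\phi_\omega-u_{W^*})+(u_{W^*}-W^{*\top}\phi_0)+(\beta_k^\top\phi_0-u_{\beta_k})+(W^\top\phi_0-f).
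\]
Hence Lemma \ref{lem:nn} shows that $z_j=W^{*\top}\phi_{\omega(j)}-Q_k$ satisfies $\|z_j\|_{2,\rho_k}\le4B\epsilon$.

Let $D_j=Q_k-u_{\omega(j)}$, and let $P_k$ be the transition operator of $\pi_k$ on state-action pairs. By stationarity and Jensen's inequality, $P_k$ is nonexpansive in $L_2(\rho_k)$. Given the past and $x$, the scalar factor of $g_j$ in \eqref{eq:td} has mean $((I-\gamma P_k)D_j)(x)$. Also $\phi_{\omega(j)}^\top(W^*-\omega(j))=D_j+z_j$. So, given the past, $g_j^\top(W^*-\omega(j))$ has mean
\[
\bigl\langle(I-\gamma P_k)D_j,\,D_j+z_j\bigr\rangle_{\rho_k}
\ge\frac{\|D_j\|_{2,\rho_k}^2}{H}-8B\epsilon\|D_j\|_{2,\rho_k}
\ge\frac{\|D_j\|_{2,\rho_k}^2}{2H}-32HB^2\epsilon^2 .
\]
On the other hand, Lemma \ref{lem:ogd} with $R=B$, $G=6B$, and $L=0$ bounds the average of $g_j^\top(W^*-\omega(j))$ over $j<T_\TD$ by $B^2/(2\alpha T_\TD)+18\alpha B^2=\cO(B^2m^{-1/2})$. Therefore
\[
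\frac1{T_\TD}\sum_{j<T_\TD}\EE_*\|D_j\|_{2,\rho_k}^2=\cO\bigl(B^2m^{-1/2}+B^2\,\EE[\epsilon^2]\bigr)=\cO(\varepsilon_m^2).
\]
Finally, $u_{\omega_k}$ is the average of the functions $\omega(j)^\top\phi_{\omega_k}$. By Lemma \ref{lem:nn}(a), each of them is within $2B\epsilon$ of $u_{\omega(j)}$ in $L_2(\rho_k)$. The triangle inequality and Jensen's inequality finish the proof.
\end{proof}

\section{Proofs of Auxiliary Results}

\subsection{Proof of Lemma \ref{lem:ls}}\label{sec:pf_ls}
\begin{proof}
We drop the index $k$, except in $\EE_k$, and write $\sigma_N=\sigma N^{-1/2}$ and $\Sigma=\EE_k[\hat\Sigma]=\EE_\nu[\iota\iota^\top]$. The vector $\Delta$ has norm at most $2B$. It depends on the batch, so we apply Assumption \ref{asp:more}(a) to fixed test vectors instead.

Since $\iota$ is centered, $\EE_k[\hat g-\hat\Sigma\omega]=\EE_\nu[(u_\omega-\omega^\top\phi_\theta)\,\iota]$, which has norm at most $4B\epsilon^2$ by Lemma \ref{lem:nn}(a). Since $\omega$ is feasible in \eqref{eq:theta},
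\[
\EE_k\|\hat\Sigma\Delta\|\le2\,\EE_k\|\hat\Sigma\omega-\hat g\|\le4\sigma_N+8B\epsilon^2 .
\]
For a fixed unit vector $p$, Assumption \ref{asp:more}(a) at $W_0\pm Bp$ gives $\EE_k\|(\hat\Sigma-\Sigma)p\|\le\sigma_N/B$. Moreover, $|p^\top\Sigma\Delta|\le\|\hat\Sigma\Delta\|+2B\|(\hat\Sigma-\Sigma)p\|$. Hence, for every fixed $p$,
\begin{equation}\label{eq:test}
\EE_k|p^\top\Sigma\Delta|\le\xi\|p\|,\qquad\text{where }\xi=6\sigma_N+8B\epsilon^2 .
\end{equation}

We now use a spectral cutoff. Let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalue at least $\kappa=4H\xi/B$. Then $\|\iota^\top(I-\Pi)\Delta\|_{2,\nu}\le2B\sqrt\kappa$. By \eqref{eq:change}, the component $(I-\Pi)\Delta$ contributes at most $4C_h\sqrt{HB\xi}$ to either quantity in the lemma.

For the other component, $y^\top\Pi\Delta=p^\top\Sigma\Delta$ with $p=\Sigma^{+}\Pi y$, where $\Sigma^+$ is the pseudoinverse. If $y=\EE_{\nu_\rE}[\iota]$, then \eqref{eq:change} gives
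\[
p^\top\Sigma p=\EE_{\nu_\rE}[p^\top\iota]\le C_h(p^\top\Sigma p)^{1/2},\qquad\text{so}\qquad \kappa\|p\|^2\le p^\top\Sigma p\le C_h^2 .
\]
By \eqref{eq:test}, the contribution to the first quantity is at most $C_h\xi/\sqrt\kappa\le C_h\sqrt{HB\xi}/2$. If $y=\iota(x)$ for a fixed $x$, then $\|p\|\le2/\kappa$. Integrating \eqref{eq:test} over $x\sim\tilde\nu$ bounds the contribution to the second quantity by $2\xi/\kappa=B/(2H)$. It remains to note that $\frac92C_h\sqrt{HB\xi}\le12\,C_h\sqrt{HB\sigma_N}+\cO(B\epsilon)$ and to apply $\EE_*$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ogd}}\label{sec:pf_ogd}
\begin{proof}
The points $W^{j+1}$ and $\proj_{S_R}(W^j+\alpha g_j)$ are within $\alpha L$ of each other and within $2R$ of $W$. So their squared distances to $W$ differ by at most $4R\alpha L$. Since the projection is nonexpansive,
\[
\|W^{j+1}-W\|^2\le\|W^j-W\|^2-2\alpha\,g_j^\top(W-W^j)+\alpha^2G^2+4R\alpha L .
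\]
Sum over $j<n$, use $\|W^0-W\|\le R$, and divide by $2\alpha n$.
\end{proof}

\section{Dependence on the Batch Size}\label{sec:batch}
This section concerns the third correction in \S\ref{sec:conv}. It is not used in the proof of Theorem \ref{th:main}.

The loss of a square root is already visible in a one-dimensional version of \eqref{eq:theta}. Let $t=N^{-1/2}$, and let two equally likely actions have scores $\iota=\pm t$. Take the feasible set $[-1,1]$, the critic values $1+\omega\iota$ with $\omega=1$, and an expert who always plays the first action. For independent samples, $\hat\Sigma=t^2$ and $\hat g=t^2(1+Z)$, where $Z$ is a sum of $N$ independent signs divided by $\sqrt N$. The standard deviation of $\hat g$ is thus $\sigma_N=t^2$. The solution $\delta$ is $1+Z$ clipped to $[-1,1]$. By the central limit theorem, the error $t\,\EE[\omega-\delta]$ under the expert is of order $t=\sigma_N^{1/2}$. This example concerns a single step, and we do not claim that it refutes the printed theorem.

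The noise in the example comes from the action-independent part of the critic. Removing that part does not change $\EE_k[\hat g_k]$, and it restores the printed exponent.

\begin{proposition}[Centered Critic]
Suppose in addition that $x_1,\dots,x_N$ are conditionally independent, and replace $u_{\omega_k}$ by $u_{\omega_k}^\circ$ in $\hat g_k$. Then Theorem \ref{th:main} holds with term (iii.a) replaced by $\cO(B(1+\sigma)N^{-1/2})$.
\end{proposition}
\begin{proof}
The definition of $\hat g_k$ enters only through Lemma \ref{lem:ls}. It thus suffices to prove that lemma with $\varepsilon=\cO(BN^{-1/2}+\varepsilon_m)$. We use the notation of \S\ref{sec:pf_ls}. Now $\hat g-\hat\Sigma\omega$ is the batch average of $(u_\omega-\omega^\top\phi_\theta)^\circ\,\iota$, so its expected norm is at most $8B\epsilon^2$ by Lemma \ref{lem:nn}(a). Hence
\[
\EE_k[\Delta^\top\hat\Sigma\Delta]\le4B\,\EE_k\|\hat\Sigma\omega-\hat g\|\le32B^2\epsilon^2 .
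\]
Let $\ell=\rd\nu_\rE/\rd\nu$, $y=\EE_{\nu_\rE}[\iota]$, and $\hat y=N^{-1}\sum_i\ell(x_i)\iota(x_i)$. Independence gives $\EE_k\|\hat y-y\|\le2C_hN^{-1/2}$, and the Cauchy--Schwarz inequality gives $\EE_k|\hat y^\top\Delta|\le C_h(\EE_k[\Delta^\top\hat\Sigma\Delta])^{1/2}$. Therefore $\EE_k|y^\top\Delta|\le4C_hBN^{-1/2}+6C_hB\epsilon$.

Independence also gives $\EE_k\|\hat\Sigma-\Sigma\|_{\mathrm F}\le4N^{-1/2}$ in the Frobenius norm, so $\EE_k[\Delta^\top\Sigma\Delta]\le32B^2\epsilon^2+16B^2N^{-1/2}$. By \eqref{eq:change} and the inequality of arithmetic and geometric means,
\[
\EE_k\|\Delta^\top\iota\|_{1,\tilde\nu}\le6C_hB\epsilon+4C_hBN^{-1/4}\le6C_hB\epsilon+\frac{B}{2H}+8HC_h^2BN^{-1/2}.
\]
Applying $\EE_*$ gives both bounds of Lemma \ref{lem:ls}.
\end{proof}

\end{document}
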